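# STRONG CONVERGENCE WITH FINITE VARIATION FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a common solution, assumed to exist, of a variational inequality with a continuous monotone operator and a fixed point problem for a relatively nonexpansive map. In smooth $p$-uniformly convex spaces, our sequence converges strongly and satisfies an explicit bound on its $p$-variation. No deterministic method based on operator values can lower this exponent in $L_p$ or $\ell_p$, $p\ge2$. In any infinite-dimensional space, such a method with finite $r$-variation exists only if there is an equivalent $s$-uniformly convex norm for every $s>r$. For problems known to have a unique solution, we obtain an exact characterization. A separable infinite-dimensional space admits such a method with finite $r$-variation, $1<r<\infty$, if and only if it is reflexive and has an equivalent asymptotically $r$-uniformly convex norm. We also show that a scheme of Adamu, Chidume, Kitkuan and Kumam can fail in $\ell_4$.

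**Keywords.** Asymptotic uniform convexity; Relatively nonexpansive mapping; Variation of a sequence; Variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone. The variational inequality problem asks for $x\in C$ with

$$\langle y-x,Ax\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is $VI(C,A)$. For a map $S$ with fixed point set $F(S)$, we write $\Omega=F(S)\cap VI(C,A)$.

The extragradient method [2] and its subgradient version [3] solve (1.1) for Lipschitz operators. Iusem and Svaiter [4] used a search along a feasible direction, and Iusem and Nasri [5] carried this approach to Banach spaces. Strong convergence is often obtained from the outer approximations of Haugazeau [6] or from shrinking projections; see [7, 8, 9], and [10] for a related method. More recent work includes Bregman methods with strongly convex kernels [11], a strongly convergent projection-free method in Hilbert spaces [12], and adaptive Euclidean methods with rates [13, 14].

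Adamu et al. [1, Theorem 3.1] stated that a Halpern subgradient extragradient scheme converges strongly to a point of $\Omega$. They assume that $E$ is uniformly smooth and $p$-uniformly convex, that $A$ is Lipschitz, that $S$ is relatively nonexpansive, and that the step size is small.

**Remark 1.1.** The proof in [1] uses $ab\le(a^p+b^p)/2$, which fails for $p>2$ and small $a=b>0$. Example 4.1 shows that the statement itself fails for $p=4$. The algorithm therefore has to be changed.

We seek a conclusion stronger than strong convergence. For $r\ge1$, the *$r$-variation* of a finite or infinite sequence is

$$V_r(x_n)=\sup_{n_0<\dots<n_k}\Big(\sum_{i=1}^k\|x_{n_i}-x_{n_{i-1}}\|^r\Big)^{1/r}.$$

A sequence with finite $r$-variation converges in norm. Moreover, none of its subsequences makes more than $(V_r/\varepsilon)^r$ jumps of size at least $\varepsilon$. The familiar estimate $\sum\|x_{n+1}-x_n\|^p<\infty$ gives neither property.

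Variation and fluctuation bounds have been studied for ergodic averages [15, 16] and in proof mining [17]. The case $r=1$ underlies the chasing of nested convex bodies in finite dimensions [18]. To our knowledge, the attainable exponents for (1.1) have not been determined. We prove the following.

* **Theorem 3.1.** Let $E$ be smooth and $p$-uniformly convex, $A$ continuous, $S$ relatively nonexpansive, and $\Omega\neq\emptyset$. A hybrid method with an arbitrary constant step size and no line search converges strongly, with an explicit bound on $V_p$.
* **Theorem 3.2.** If the solution is unique and $E$ is separable and reflexive, an equivalent *asymptotically* $r$-uniformly convex norm gives $V_r<\infty$. When $S\ne I$, the original norm is assumed smooth and locally uniformly convex. This reaches exponents below $2$, and spaces with no equivalent uniformly convex norm.
* **Theorems 3.3 and 3.4.** For deterministic methods in infinite dimensions, the convexity hypothesis of Theorem 3.1 is necessary, up to renorming and an arbitrarily small loss in the exponent. In separable spaces, the reflexivity and asymptotic convexity in Theorem 3.2 are necessary with no loss.

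**Remark 1.2.** The half-spaces and the telescoping estimate in Theorem 3.1 come from the hybrid methods [6, 7, 8], and the test point on a feasible segment comes from [4]. We add an acceptance test that extends the estimate to arbitrary pairs of outputs when only five half-spaces are used at a time. The main work lies in determining the optimal exponents.

## 2. Preliminaries

Throughout, $B_E$ is the closed unit ball of $E$, and $\rightharpoonup$ denotes weak convergence.

**Definition 2.1.** Let $E$ be reflexive, smooth and strictly convex, and let $p>1$. The duality map $J:E\to E^*$ is the gradient of $\|\cdot\|^p/p$. It is a norm-to-weak continuous bijection. Put

$$\phi_p(x,y)=\|x\|^p-p\langle x,Jy\rangle+(p-1)\|y\|^p.$$

The *generalized projection* $\Pi_Ky$ is the minimizer of $\phi_p(\cdot,y)$ on $K$.

**Definition 2.2.** A map $S:E\to E$ is *relatively nonexpansive* if $\phi_p(z,Sx)\le\phi_p(z,x)$ for all $z\in F(S)$ and $x\in E$, and if $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to0$ imply $Sx=x$.

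**Definition 2.3.** A norm on a reflexive space is *asymptotically $r$-uniformly convex*, with constant $c>0$, if

$$y_j\rightharpoonup x\quad\Longrightarrow\quad\liminf_{j}\big(\|y_j\|^r-c\|y_j-x\|^r\big)\ge\|x\|^r.\tag{2.1}$$

This is the sequential form of asymptotic uniform convexity of power type $r$; see [20]. For $1<r<\infty$, it holds with $c=1$ in every $\ell_r$-sum of finite-dimensional spaces.

**Definition 2.4.** Let $\mathcal P$ be the class of monotone $1$-Lipschitz maps $A:E\to E^*$ that have a zero. Let $\mathcal P_1$ consist of those with exactly one zero. These are instances of our problem with $C=E$ and $S=I$.

A *method* is any deterministic rule that chooses a point $y_n$ from the values $Ay_1,\dots,Ay_{n-1}$, and an output $x_n$ from $Ay_1,\dots,Ay_n$. It *solves* a class if, for each $A$ in the class, $x_n$ converges in norm to a zero of $A$. Algorithms with several evaluations per iteration are included, because repeating an output does not change $V_r$.

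**Definition 2.5.** A *tree* of depth $n$ is a family $g_t=g_t(\omega_1,\dots,\omega_{t-1})$, $1\le t\le n$, indexed by signs $\omega_i=\pm1$. For a Banach space $Y$, let $\Lambda_Y(\varepsilon)$ be the supremum of those $n$ for which there are a tree $(g_t)$ in $B_{Y^*}$, a real tree $(b_t)$, and points $z(\omega)\in B_Y$ with

$$\omega_t\big(\langle z(\omega),g_t\rangle-b_t\big)\ge\varepsilon,\quad\forall\,\omega\in\{\pm1\}^n,\ t\le n.\tag{2.2}$$

**Lemma 2.1** (Xu [19]). *If $E$ is smooth and $p$-uniformly convex, there is $d_p>0$ such that $d_p\|x-y\|^p\le\phi_p(x,y)$ for all $x,y\in E$.*

**Lemma 2.2** (see [1]). *In the setting of Definition 2.1,*

$$\phi_p(z,v)+\phi_p(v,u)=\phi_p(z,u)+p\langle z-v,Ju-Jv\rangle.\tag{2.3}$$

*If $K$ is nonempty, closed and convex and $v=\Pi_Ku$, then $\langle z-v,Ju-Jv\rangle\le0$ for all $z\in K$.*

The next lemma combines the chaining bound and the fat-shattering bound on covering numbers from [21], applied to $B_Y$ as a class of functions on $B_{Y^*}$.

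**Lemma 2.3** (Rakhlin, Sridharan and Tewari [21]). *There is an absolute constant $c_0$ such that, for every tree of depth $n$ in $B_{Y^*}$, independent uniform signs, and $0<\alpha\le1$,*

$$\mathbb E\Big\|\sum_{t=1}^n\omega_tg_t\Big\|\le c_0\Big(\alpha n+\sqrt n\int_\alpha^1\sqrt{\Lambda_Y(\delta/2)\ln(2en/\delta)}\,d\delta\Big).$$

We also use these standard facts; see [22, 27].

* Every infinite-dimensional space contains the spaces $\ell_2^n$ uniformly (Dvoretzky).
* Uniformly smooth spaces are reflexive.
* For conjugate exponents $q\le2\le s$, a norm is $s$-uniformly convex exactly when its dual is $q$-uniformly smooth. These properties pass to $\ell_s$-sums and $\ell_q$-sums of two spaces, respectively.

## 3. Main Results

We begin with four lemmas needed for the converse theorems. The first turns an inequality for an arbitrary bounded function into an inequality for a norm. It is in the spirit of the Szlenk index renormings of [24].

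**Lemma 3.1.** *Let $Y$ be separable and reflexive, and let $1<r<\infty$. Suppose that $\psi:B_Y\to[0,M]$ satisfies*

$$y_j\rightharpoonup x\ \text{in }B_Y\quad\Longrightarrow\quad\liminf_j\big(\psi(y_j)-\|y_j-x\|^r\big)\ge\psi(x).\tag{3.1}$$

*Then $Y$ has an equivalent asymptotically $r$-uniformly convex norm.*

*Proof.* The ball $B_Y$ is weakly compact and metrizable, and its weak and norm Borel sets coincide. By (3.1), $\psi$ is weakly lower semicontinuous. Let $\hat\psi(x)$ be the infimum of $\mathbb E\psi(X)$ over $B_Y$-valued random vectors with $\mathbb EX=x$. This function is convex. We show that it satisfies (3.1).

Let $y_j\rightharpoonup x$, and pass to a subsequence realizing the lower limit. Choose $X_j$ with $\mathbb EX_j=y_j$ and $\mathbb E\psi(X_j)\le\hat\psi(y_j)+1/j$. Along a further subsequence, the laws converge on the weakly compact ball. By Skorokhod's representation theorem, we may assume that $X_j\rightharpoonup X$ almost surely. Then $\mathbb EX=x$. Jensen's inequality and Fatou's lemma give

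$$\liminf_j\big(\hat\psi(y_j)-\|y_j-x\|^r\big)\ge\liminf_j\mathbb E\big[\psi(X_j)-\|X_j-X\|^r\big]\ge\mathbb E\psi(X)\ge\hat\psi(x).$$

Hence the even convex function

$$G(x)=\tfrac12\big(\hat\psi(x)+\hat\psi(-x)\big)-\hat\psi(0)+2\|x\|$$

also satisfies (3.1), and $2\|x\|\le G(x)\le(M+2)\|x\|$. Being bounded and convex on $B_Y$, it is $L$-Lipschitz on $\frac12B_Y$ for some $L\ge1$. Let $|\cdot|$ be the equivalent norm with unit ball $\{G\le1\}\subset\frac12B_Y$. Comparing $z$ with $z/|z|$, and treating $z=0$ directly, we get

$$1-G(z)\le L(1-|z|)\le L(1-|z|^r)\qquad(|z|\le1).$$

Now let $y_j\rightharpoonup x$ in $Y$. After passing to a subsequence, $|y_j|\to R$ and $\|y_j-x\|\to t$. If $R>0$, then (3.1) applied to $y_j/|y_j|$ gives $(t/R)^r\le1-G(x/R)$. Thus $R^r\ge|x|^r+t^r/L$, which also holds when $R=0$. Equivalence of the norms yields (2.1). □

The next construction is a smoothed resisting oracle; compare [25]. Call an affine function $\langle\cdot,g\rangle+b$ *normalized* if $\|g\|+|b|\le1$.

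**Lemma 3.2.** *To every sequence $(l_k)_{k\ge1}$ of normalized affine functions on $E$ one can assign a monotone $1$-Lipschitz map $A:E\to E^*$ with the following properties.*

*(i) If $Z=\{x:l_k(x)\le0\ \forall k\}$ is nonempty, then $A^{-1}0=Z$.*

*(ii) If $l_j(y)>2^{-j}$, there is $m\ge j$, depending only on $j$, $l_j$ and $y$, such that $Ay$ does not depend on the functions $l_k$ with $k>m$.*

*Proof.* Define $T:E\to\ell_2$ by $Tx=(2^{-k}l_k(x))_k$. Its linear part $T_0$ has norm at most $1$. Let $Q$ be the metric projection of $\ell_2$ onto the closed convex set

$$D=\Big\{\mu:\ \mu_k\ge0,\ \sum_k4^k\mu_k\le1\Big\}.$$

Put $A=T_0^*QT$. Since $Q$ is monotone and nonexpansive, $A$ is monotone and $1$-Lipschitz.

(i) We have $Qv=0$ exactly when all $v_k\le0$. Hence $Z\subset A^{-1}0$. Conversely, let $Ax=0$, $z\in Z$ and $\mu=QTx$. Since $0\in D$,

$$\|\mu\|^2\le\langle\mu,Tx\rangle=\langle\mu,Tz\rangle+\langle x-z,Ax\rangle\le0.$$

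So $\mu=0$ and $x\in Z$.

(ii) Let $v=Ty$. Since $4^jv_j>1$, there is $t>0$ such that $\mu_k=(v_k-4^kt)_+$ satisfies $\sum4^k\mu_k=1$. For $\nu\in D$ we have $\langle v-\mu,\nu\rangle\le t=\langle v-\mu,\mu\rangle$. Hence $\mu=Qv$.

From $4^j\mu_j\le1$ we obtain $t\ge t_0:=16^{-j}(2^jl_j(y)-1)>0$. Choose $m\ge j$ with $8^mt_0\ge\max\{1,\|y\|\}$. Then $\mu_k=0$ for $k>m$. Thus $\mu$ is the projection of $(v_1,\dots,v_m)$ onto $D\cap\mathbb R^m$, and $Ay=T_0^*\mu$ involves only $l_1,\dots,l_m$. □

For the next two lemmas, fix $e\in E$ and $e^*\in E^*$ with $\langle e,e^*\rangle=1$. Put $Y=\ker e^*$ and $Px=x-\langle x,e^*\rangle e$. A *list* is a finite or infinite sequence $\pi=(h_k)$ of continuous affine functions on $Y$. Set

$$K(\pi)=\{y\in Y:h_k(y)\le0\ \forall k\},\qquad U(\pi)=\{y\in Y:h_k(y)<0\ \forall k\}.$$

For a finite list, $U(\pi)$ is weakly open.

**Lemma 3.3.** *For every method there is a map $\sigma$ from finite lists to $Y$ with the following property. For each infinite list $\pi=(h_k)$ with $K(\pi)\ne\emptyset$, there are $A\in\mathcal P$ and $t\in\mathbb R$ such that $A^{-1}0=K(\pi)+te$, and the outputs of the method on $A$ satisfy*

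$$Px_n=\sigma(h_1,\dots,h_n),\qquad n\ge1.$$

*Proof.* Put $\sigma(\emptyset)=0$ and $I_0=[0,1]$. We build the sequence in Lemma 3.2 in finite blocks, making all choices by a fixed rule.

Suppose that the first $n-1$ blocks determine $Ay_1,\dots,Ay_{n-1}$, and hence $y_n$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$, of length at most $1/n$, that omits $\langle y_n,e^*\rangle$. The condition $\langle x,e^*\rangle\in I_n$ is described by two normalized affine functions, one of which is positive at $y_n$.

Block $n$ consists of a normalized positive multiple of $h_n\circ P$, a string of zero functions, these two functions, and a second string of zeros. Make the first string long enough for Lemma 3.2(ii) to apply at $y_n$. Make the second long enough to determine $Ay_n$.

Then $x_n$ depends only on $h_1,\dots,h_n$, and we define $\sigma(h_1,\dots,h_n)=Px_n$. Lemma 3.2(i) gives the zero set, with $\{t\}=\bigcap I_n$. □

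The following uniform boundedness principle adapts the locking sequence argument of Blum and Blum [26].

**Lemma 3.4.** *Suppose that the outputs of a method have finite $r$-variation for every $A\in\mathcal P$. If $E$ is separable, it suffices to assume this for every $A\in\mathcal P_1$. Then there are a finite list $\pi_0$ and a closed ball $B\subset U(\pi_0)$ of positive radius such that*

$$V_r\big(\sigma(\pi_0),\dots,\sigma(\pi)\big)\le1\tag{3.2}$$

*for every finite extension $\pi$ of $\pi_0$ with $U(\pi)\cap B\ne\emptyset$. The dots run through all intermediate lists.*

*Proof.* Suppose not. In the separable case, fix a sequence $(f_i)\subset Y^*$ that separates points. Start with $\pi_1=\emptyset$ and $B_1=B_Y$.

Given $\pi_n$ and a closed ball $B_n\subset U(\pi_n)$, let $B_n'$ be the concentric ball of half the radius. There are a finite extension $\pi'$ and a point $c_n\in U(\pi')\cap B_n'$ such that the variation between $\pi_n$ and $\pi'$ exceeds $1$. In the separable case, append to $\pi'$ the functions $\pm\langle\cdot-c_n,f_i\rangle-1/n$ for $i\le n$. Call the resulting list $\pi_{n+1}$. Choose a closed ball $B_{n+1}\subset B_n\cap U(\pi_{n+1})$ centered at $c_n$, with at most half the radius of $B_n$.

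The union $\pi$ of these lists has $K(\pi)\supset\bigcap B_n\ne\emptyset$. In the separable case, $K(\pi)$ is a singleton. The values of $\sigma$ along $\pi$ have infinite $r$-variation. This contradicts Lemma 3.3, since $V_r(Px_n)\le\|P\|V_r(x_n)$. □

We now give the convergence theorem.

**Theorem 3.1.** *Let $E$ be smooth and $p$-uniformly convex, $p\ge2$. Let $A:C\to E^*$ be monotone and continuous, let $S$ be relatively nonexpansive, and assume $\Omega\ne\emptyset$. Take any $u\in E$, $\zeta>0$ and $\eta>0$, and any $\{\vartheta_n\}\subset[0,1]$ with $\vartheta_n\to0$ and $\sum\vartheta_n=\infty$. Starting from $v_1=u$, define*

$$\begin{cases}
w_n=\Pi_Cv_n,\qquad y_n=\Pi_CJ^{-1}(Jw_n-\zeta Aw_n);\\
z_n=w_n+\vartheta_n^{1/p}(y_n-w_n);\\
H_n^1=\{z\in E:\langle z-w_n,Jv_n-Jw_n\rangle\le0\};\\
H_n^2=\{z\in E:\langle z-z_n,Az_n\rangle\le0\};\\
H_n^3=\{z\in E:\phi_p(z,Sv_n)\le\phi_p(z,v_n)\};\\
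W_n=\{z\in E:\langle z-v_n,Ju-Jv_n\rangle\le0\};\\
C_n=W_n\cap\bigcap\mathcal F_n,\qquad v_{n+1}=\Pi_{C_n}u.
\end{cases}\tag{3.3}$$

*Here $\mathcal F_n$ is any subfamily of $\mathcal H_n=\{H_k^i:k\le n,\ i\le3\}$ that contains $H_n^1,H_n^2,H_n^3$ and a member of $\mathcal H_n$ farthest from $v_n$.*

*Accept $a_1=v_1$. If $a_1,\dots,a_{k-1}$ were accepted before step $n$, accept $v_n$ as $a_k$ when*

$$p\langle v_n-a_j,Ju-Ja_j\rangle\le2^{-k}\eta\quad\text{for all }j<k.\tag{3.4}$$

*Let $x_n$ be the last point accepted up to step $n$. Then $x_n\to\Pi_\Omega u$ strongly, and*

$$d_p\,V_p(x_n)^p\le\phi_p(\Pi_\Omega u,u)+\eta.\tag{3.5}$$

*If $\mathcal F_n=\mathcal H_n$ for all $n$, then $x_n=v_n$ and (3.5) holds without $\eta$.*

*Proof.* We divide the proof into three steps.

**Step 1.** The sequence $\{v_n\}$ is well defined and converges strongly.

Each $H_n^i$ is a closed half-space or all of $E$. Each contains $\Omega$, by Lemma 2.2, the monotonicity of $A$, and Definition 2.2, respectively. Put $K_n=\bigcap\mathcal H_n$. We have $W_1=E$, and $C_n\subset W_{n+1}$ by Lemma 2.2. Induction gives $\Omega\subset K_n\subset C_n\subset W_n$, so (3.3) is well defined.

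Let $K=\bigcap K_n$ and $\bar x=\Pi_Ku$. Then $\phi_p(v_n,u)\le\phi_p(\bar x,u)$, so $\{v_n\}$ is bounded. By (2.3),

$$\phi_p(z,v_n)\le\phi_p(z,u)-\phi_p(v_n,u),\quad\forall z\in W_n.\tag{3.6}$$

Taking $z=v_{n+1}$ shows that $\phi_p(v_n,u)$ is nondecreasing. It also shows that $\epsilon_n=(\phi_p(v_{n+1},v_n)/d_p)^{1/p}$ satisfies $\sum\epsilon_n^p<\infty$.

Since $v_{n+1}$ lies in a farthest member of $\mathcal H_n$, every $H\in\mathcal H_n$ has $\operatorname{dist}(v_n,H)\le\epsilon_n$. Hence all weak cluster points of $\{v_n\}$ lie in $K$. Weak lower semicontinuity gives $\phi_p(v_n,u)\to\phi_p(\bar x,u)$. Now (3.6) with $z=\bar x$ and Lemma 2.1 give $v_n\to\bar x$.

**Step 2.** We show that $\bar x\in\Omega$.

Since $v_{n+1}\in H_n^1\cap H_n^3$, identity (2.3) and Lemma 2.1 give

$$\|v_{n+1}-w_n\|\le\epsilon_n,\qquad\|v_{n+1}-Sv_n\|\le\epsilon_n.$$

Thus $w_n\to\bar x$ and $Sv_n\to\bar x$, so $\bar x\in C\cap F(S)$.

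By the definition of $y_n$, for every $y\in C$,

$$p\zeta\langle y_n-w_n,Aw_n\rangle+\phi_p(y_n,w_n)\le p\zeta\langle y-w_n,Aw_n\rangle+\phi_p(y,w_n).\tag{3.7}$$

Taking $y=w_n$ gives $d_p\|y_n-w_n\|^{p-1}\le p\zeta\|Aw_n\|$. Hence $\{y_n\}$ is bounded and $z_n\to\bar x$. Both $Aw_n$ and $Az_n$ therefore converge in norm to $A\bar x$. Since $v_{n+1}\in H_n^2$,

$$\vartheta_n^{1/p}\langle w_n-y_n,Az_n\rangle=\langle w_n-z_n,Az_n\rangle\le\langle w_n-v_{n+1},Az_n\rangle\le\epsilon_n\|Az_n\|.$$

Because $\sum\epsilon_n^p<\infty=\sum\vartheta_n$, there is a subsequence on which $\vartheta_n>0$ and $\epsilon_n/\vartheta_n^{1/p}\to0$. Along it, $\liminf\langle y_n-w_n,Aw_n\rangle\ge0$. Passing to the limit in (3.7), we obtain

$$p\zeta\langle y-\bar x,A\bar x\rangle+\phi_p(y,\bar x)\ge0,\quad\forall y\in C.$$

Replace $y$ by $\bar x+t(y-\bar x)$ and let $t\downarrow0$. By smoothness, the second term is $o(t)$. Hence $\bar x\in VI(C,A)$. Since $\bar x\in\Omega\subset K$, we have $\bar x=\Pi_\Omega u$.

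**Step 3.** We estimate the variation.

The limit $\bar x$ lies in every $W_m$. So for fixed $k$, condition (3.4) holds for all large $n$. Thus infinitely many points are accepted, and $x_n\to\bar x$. For $j<k$, Lemma 2.1, (2.3) and (3.4) give

$$d_p\|a_k-a_j\|^p\le\phi_p(a_k,u)-\phi_p(a_j,u)+2^{-k}\eta.$$

Summing along any increasing sequence of indices proves (3.5).

If $\mathcal F_n=\mathcal H_n$ for all $n$, then $v_n\in K_{n-1}\subset W_m$ whenever $m<n$. The left side of (3.4) is then nonpositive, which proves the last assertion. □

**Remark 3.1.** The number of jumps of size at least $\varepsilon$ along any subsequence is at most $(\phi_p(\Pi_\Omega u,u)+\eta)/(d_p\varepsilon^p)$. This bound involves no modulus of continuity of $A$ or $S$, and neither $\zeta$ nor $\vartheta_n$. It does not say when the jumps occur. In a Hilbert space, with $p=2$ and $\mathcal F_n=\mathcal H_n$, we get $V_2(x_n)=\operatorname{dist}(u,\Omega)$. No sequence that starts at $u$ and converges to a solution has smaller $2$-variation.

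If the solution is known to be unique, less convexity is needed.

**Theorem 3.2.** *Let $E$ be separable and reflexive, with an equivalent norm $|\cdot|$ that satisfies (2.1) for some $r>1$ and $c>0$. Let $A:C\to E^*$ be monotone and continuous. Assume either that $S=I$, or that the original norm is smooth and locally uniformly convex and $S$ is relatively nonexpansive for some $p>1$. Suppose that $\Omega=\{x^*\}$.*

*Take $u\in E$, $\eta>0$, $\kappa\in(0,1)$ with $\kappa\le c$, and a dense sequence $\{q_n\}$ in $C$. Starting from $C_0=C$, define*

$$\begin{cases}
C_n=\{z\in C_{n-1}:\langle z-q_n,Aq_n\rangle\le0,\ \phi_p(z,Sq_n)\le\phi_p(z,q_n)\};\\
v_n\in\operatorname{argmin}_{z\in C_n}|z-u|;\\
\delta_n=\sup_{z\in C_n}\big(|v_n-u|^r+\kappa|z-v_n|^r-|z-u|^r\big).
\end{cases}\tag{3.8}$$

*The condition involving $S$ is omitted if $S=I$. Accept $a_0=u$. After $a_0,\dots,a_{k-1}$, accept $v_n$ as $a_k$ when $\delta_n\le2^{-k}\eta$. Let $x_n$ be the last point accepted up to step $n$. Then $x_n\to x^*$ strongly and, in the norm $|\cdot|$,*

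$$\kappa\,V_r(x_n)^r\le|x^*-u|^r+\eta.$$

*Proof.* We first show that $\bigcap C_n=\{x^*\}$. As before, $x^*\in C_n$ for all $n$. Let $x\in\bigcap C_n$. By continuity, $\langle q-x,Aq\rangle\ge0$ for all $q\in C$. Taking $q=x+t(y-x)$ and letting $t\downarrow0$ gives $x\in VI(C,A)$.

If $S\ne I$, choose $q_{n_j}\to x$ and put $s_j=Sq_{n_j}$. Then $\phi_p(x,s_j)\le\phi_p(x,q_{n_j})\to0$. We have

$$\phi_p(x,s_j)\ge\|x\|^p-p\|x\|\|s_j\|^{p-1}+(p-1)\|s_j\|^p\ge0.$$

It follows that $\|s_j\|\to\|x\|$, and then that $\langle x,Js_j\rangle\to\|x\|^p$. Hence $\|x+s_j\|\to2\|x\|$, and local uniform convexity gives $s_j\to x$. Thus $Sx=x$. In both cases $x=x^*$.

By reflexivity, every bounded sequence $z_j\in C_{n_j}$ with $n_j\to\infty$ now converges weakly to $x^*$. This applies to $v_n$, because $|v_n-u|\le|x^*-u|$. Inequality (2.1) then gives $v_n\to x^*$.

Next we show that $\delta_n\to0$. Clearly $\delta_n\ge0$. If the claim fails, there are $\varepsilon>0$, $n_j\to\infty$ and $z_j\in C_{n_j}$ with

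$$|z_j-u|^r-\kappa|z_j-v_{n_j}|^r<|v_{n_j}-u|^r-\varepsilon.$$

Since $\kappa<1$, the sequence $\{z_j\}$ is bounded, so $z_j\rightharpoonup x^*$. As $v_{n_j}\to x^*$ and $\kappa\le c$, this contradicts (2.1).

Therefore infinitely many points are accepted, and $x_n\to x^*$. The sets $C_n$ decrease, so for $1\le j<k$,

$$\kappa|a_k-a_j|^r\le|a_k-u|^r-|a_j-u|^r+2^{-j}\eta.$$

For $j=0$ this holds without the last term. Summation completes the proof. □

We turn to the converses. In the first, the passage from martingale estimates to a norm follows ideas of Pisier [22], used in online learning by Srebro, Sridharan and Tewari [23].

**Theorem 3.3.** *Let $E$ be infinite-dimensional and $1\le r<\infty$. Suppose that a method solves $\mathcal P$ and has finite $r$-variation for every $A\in\mathcal P$. Then:*

*(i) $r\ge s$ whenever $E$ contains the spaces $\ell_s^n$ uniformly, $1\le s<\infty$; in particular, $r\ge2$;*

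*(ii) $E$ has an equivalent $s$-uniformly convex norm for every $s>r$.*

*If $E$ is separable, the same conclusions hold for a method that solves $\mathcal P$ and has finite $r$-variation on $\mathcal P_1$.*

*Proof.* Take $\pi_0$ and $B$ from Lemma 3.4, and let $\rho$ be the radius of $B$.

**Step 1.** We show that

$$\Lambda_Y(\varepsilon)\le\big(2/(\rho\varepsilon)\big)^r.\tag{3.9}$$

Suppose that (2.2) holds at depth $n$. After translating and scaling, we may assume that $z(\omega)\in B$ and that the margin is $\rho\varepsilon$. Put $a_0=\sigma(\pi_0)$.

At stage $t$, choose $\omega_t$ with $\omega_t(\langle a_{t-1},g_t\rangle-b_t)\le0$. Append the function

$$h=\tfrac23\rho\varepsilon-\omega_t(\langle\cdot,g_t\rangle-b_t),$$

followed by copies of the constant $-1$. If we continued forever, the resulting set $K$ would contain $z(\omega)$ for every completion of the signs. By Lemma 3.3, the values of $\sigma$ would converge to a point where $h\le0$. So after finitely many copies we reach a value $a_t$ with $\|a_t-a_{t-1}\|\ge\rho\varepsilon/2$.

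The final list $\pi$ has $z(\omega)\in U(\pi)\cap B$. Thus (3.2) gives $n(\rho\varepsilon/2)^r\le1$, which is (3.9).

**Step 2.** We prove (i).

Every hyperplane of $\ell_s^{2n}$ contains $n$ disjointly supported unit vectors. So $Y$ also contains the spaces $\ell_s^n$ uniformly. Choose $e_1,\dots,e_n\in Y$ with $\|\alpha\|_s/D\le\|\sum\alpha_ie_i\|\le\|\alpha\|_s$ for all $\alpha\in\mathbb R^n$, where $D$ is independent of $n$.

The points $z(\omega)=n^{-1/s}\sum\omega_ie_i$ and Hahn–Banach extensions of the coordinate functionals, divided by $D$, show that $\Lambda_Y(n^{-1/s}/D)\ge n$. By (3.9), $r\ge s$. Dvoretzky's theorem gives $r\ge2$.

**Step 3.** We prove (ii).

Let $s>r$ and $q=s/(s-1)$, and choose $\gamma$ with $1-1/r<\gamma<1/q$. Apply Lemma 2.3 with $\alpha=n^{-1/r}$. By (3.9) and $r\ge2$, its right side is $O(n^{1-1/r}\ln^{3/2}(2n))$. Hence every tree of depth $n$ in $B_{Y^*}$ satisfies

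$$\mathbb E\Big\|\sum\omega_tg_t\Big\|\le c_1n^\gamma.\tag{3.10}$$

The same bound holds for a tree of any finite depth with at most $n$ nonzero entries on each path. To see this, draw the signs at nonzero entries successively from one random sequence and the other signs from an independent one. Conditioning on the second sequence leaves a tree of depth at most $n$.

Call a finite tree in $Y^*$ *small* if $\sum\|g_t\|^q\le1$ on every path. Each path of a small tree has at most $2^{(j+1)q}$ entries with norm in $(2^{-j-1},2^{-j}]$. Splitting the tree accordingly and using $q\gamma<1$, we get

$$\mathbb E\Big\|\sum\omega_tg_t\Big\|\le M:=c_1\sum_{j\ge0}2^{-j}2^{(j+1)q\gamma}<\infty.$$

For $f\in Y^*$, let $H(f)$ be the supremum of $\mathbb E\|f+\sum\omega_tg_t\|$ over small trees. Then $H$ is even, convex and $1$-Lipschitz, and $\|f\|\le H(f)\le\|f\|+M$.

Pad two small trees with zeros to equal depth and join them under a root $g$. The result is $\lambda$ times a small tree, where $\lambda=(1+\|g\|^q)^{1/q}$. Therefore

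$$\tfrac12\big(H(f+g)+H(f-g)\big)\le H(f)+(\lambda-1)M\le H(f)+M\|g\|^q.\tag{3.11}$$

Let $|\cdot|$ be the equivalent norm on $Y^*$ with unit ball $\{H\le2M\}$. By convexity and $H(0)\le M$, we have $H(f)\ge M+M|f|$ whenever $|f|\ge1$.

Fix $f$ with $|f|=1$ and $\xi\in\partial H(f)$. Then $\|\xi\|\le1$ and $\xi(f)\ge M$. If $\xi(g')=0$, then $H(f-g')\ge2M$, and (3.11) gives $|f+g'|\le1+2\|g'\|^q$.

For $\|g\|\le M/2$, write $g=af+g'$ with $a=\xi(g)/\xi(f)$. Then $|a|\le\frac12$, $\xi(g')=0$ and $\|g'\|\le3\|g\|$. Hence

$$|f\pm g|=(1\pm a)\Big|f\pm\frac{g'}{1\pm a}\Big|\le1\pm a+c_2\|g\|^q,$$

with $c_2$ independent of $f$ and $g$. Adding the two inequalities shows that $|\cdot|$ is $q$-uniformly smooth. So $Y$ is reflexive and has an equivalent $s$-uniformly convex norm. The same holds for $E\cong Y\oplus_s\mathbb R$. □

**Theorem 3.4.** *Let $E$ be separable and infinite-dimensional, and let $1<r<\infty$. The following are equivalent.*

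*(a) Some method solves $\mathcal P_1$ and has finite $r$-variation for every $A\in\mathcal P_1$.*

*(b) $E$ is reflexive and has an equivalent asymptotically $r$-uniformly convex norm.*

*Proof.* Theorem 3.2 shows that (b) implies (a). Assume (a), and take $\pi_0$ and $B$ from Lemma 3.4.

We use the following observation twice. Let $\pi$ be finite, let $y\in U(\pi)$, and let $(f_i)\subset Y^*$ separate points. Append successively

$$\pm\langle\cdot-y,f_i\rangle-1/m,\qquad i\le m,\quad m=1,2,\dots.\tag{3.12}$$

The resulting infinite list has $K=\{y\}$. By Lemma 3.3, the values of $\sigma$ along it converge to $y$. At every finite stage, $y$ remains in $U$.

**Step 1.** The space $Y$ is reflexive.

Otherwise, by Goldstine's theorem, the weak* closure of $B$ in $Y^{**}$ contains a point $w\notin Y$. The nonempty weakly open set $U(\pi_0)$ is unbounded. Choose $y\in U(\pi_0)$ with $\|y-\sigma(\pi_0)\|>1$.

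The kernel of $w-y$ in $Y^*$ separates the points of $Y$, since a vector annihilated by it is a multiple of $w-y\notin Y$. As $Y\setminus\{0\}$ is Lindelöf, this kernel contains a separating sequence $(f_i)$. Use it in (3.12), starting from $\pi_0$.

Each appended function is negative at $w$. Hence any finitely many of them are negative at a common point of $B\subset U(\pi_0)$. By (3.2), all the resulting values of $\sigma$ are within distance $1$ of $\sigma(\pi_0)$. They converge to $y$, a contradiction.

**Step 2.** We construct the norm.

For $x\in B$, put

$$\psi(x)=\sup\big\{V_r\big(\sigma(\pi_0),\dots,\sigma(\pi),x\big)^r:\ \pi\text{ is a finite extension of }\pi_0,\ x\in U(\pi)\big\}.$$

By (3.2), all the points involved lie in one bounded set, and $\psi$ is bounded.

Let $y_j\rightharpoonup x$ in $B$. Fix a list $\pi$ allowed in the definition of $\psi(x)$, and let $\varepsilon>0$. By (3.12), $\pi$ has a proper finite extension $\pi'$ with $x\in U(\pi')$ and $\|\sigma(\pi')-x\|\le\varepsilon$. For large $j$, we have $y_j\in U(\pi')$.

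A subsequence realizing $V_r(\sigma(\pi_0),\dots,\sigma(\pi),x)$ can be taken to end at $x$. Replace this last point by $\sigma(\pi')$ and append $y_j$. This gives

$$\psi(y_j)\ge V_r\big(\sigma(\pi_0),\dots,\sigma(\pi),x\big)^r+\|y_j-x\|^r-c_3\varepsilon,$$

where $c_3$ depends only on $r$ and the bounded set above. Since $\pi$ and $\varepsilon$ are arbitrary, $\psi$ satisfies (3.1) on $B$.

If $B=b+\rho B_Y$, Lemma 3.1 applies to $z\mapsto\rho^{-r}\psi(b+\rho z)$. Finally, reflexivity and (2.1) pass from $Y$ to $Y\oplus_r\mathbb R\cong E$. □

**Corollary 3.1.** *Let $E$ be separable and infinite-dimensional. The infimum of the exponents $r$ for which a method solves $\mathcal P$ with finite $r$-variation equals the infimum of the exponents $p$ for which $E$ has an equivalent $p$-uniformly convex norm. Here $\inf\emptyset=\infty$.*

*Proof.* Theorem 3.3 gives one inequality. For the other, let the norm be $p$-uniformly convex and put $q=p/(p-1)$. Choose a bounded linear injection $T:E^*\to\ell_2$. The norm $(\|f\|^q+\|Tf\|^q)^{1/q}$ on $E^*$ is strictly convex and $q$-uniformly smooth. Its predual norm is smooth and $p$-uniformly convex, so Theorem 3.1 applies. □

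**Remark 3.2.** Theorems 3.1 and 3.2 need different algorithms. In $\ell_p$ with $1<p<2$, Theorem 3.2 attains the exponent $p$. By the last assertion of Theorem 3.3, every method that solves all of $\mathcal P$ has infinite $p$-variation on some problem with a unique solution.

## 4. Illustrations

The first two examples concern the scheme of [1, Theorem 3.1]. For $C=E$, it reads

$$\begin{cases}
Jy_n=Jx_n-\zeta Ax_n;\\
Jz_n=\vartheta_nJu+(1-\vartheta_n)(Jx_n-\zeta Ay_n);\\
Jx_{n+1}=\zeta Jx_n+(1-\zeta)JSz_n.
\end{cases}\tag{4.1}$$

**Example 4.1.** Let $E=\ell_4$, $p=4$, $S=I$, $u=0$ and $Ax=(x(1),0,0,\dots)$. Then $A$ is monotone and $1$-Lipschitz, and $\Omega=\{x:x(1)=0\}$. Take any $\zeta\in(0,1)$ and any $\{\vartheta_n\}\subset[0,1]$ with $\vartheta_n\to0$. Starting at the first unit vector $e_1$, we get $x_n=t_ne_1$, where

$$t_{n+1}^3=\zeta t_n^3+(1-\zeta)(1-\vartheta_n)(t_n^3-\zeta s_n),\qquad s_n^3=t_n^3-\zeta t_n.$$

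For $t_n>0$, the inequality $t_n^3>\zeta s_n$ is equivalent to $\tau^4>\tau-1$ with $\tau=t_n^2/\zeta$. This always holds, so $t_n>0$ for all $n$. If $t_n\to0$, then $s_n\sim-(\zeta t_n)^{1/3}$, and hence $t_{n+1}/t_n\to\infty$. This is impossible. Thus $\{x_n\}$ does not converge, even weakly, to a point of $\Omega$.

**Example 4.2.** Even for $p=2$, the hypotheses of [1] do not give finite variation. Let $E=\mathbb R$, $A=0$, $Sx=x/2$, $u=x_1=1$ and $\zeta\in(0,1)$. Take $\vartheta_n=1/\ln(n+1)$ for even $n$ and $\vartheta_n=0$ for odd $n$. For even $n$, (4.1) gives

$$x_{n+1}-x_{n+2}=\tfrac{1-\zeta}{2}\,x_{n+1}\ge\big(\tfrac{1-\zeta}{2}\big)^2\vartheta_n.$$

Hence $V_r(x_n)=\infty$ for every finite $r$.

**Example 4.3.** Table 1 gives the least exponent $r$ attainable by a method. In each row, $1<p<\infty$.

TABLE 1. Optimal variation exponents

| Space | Class $\mathcal P$ | Class $\mathcal P_1$ |
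|---|---|---|
| $L_p([-1,1])$ | $\max\{p,2\}$ | $\max\{p,2\}$ |
| $\ell_p$ | $\max\{p,2\}$ | $p$ |
| $\big(\sum_n\ell_\infty^n\big)_{\ell_p}$ | none | $p$ |

The upper bounds follow from Theorems 3.1 and 3.2. The lower bounds for $\mathcal P$ follow from Theorem 3.3(i); the last space contains the spaces $\ell_s^n$ uniformly for every $s$.

For $\mathcal P_1$, suppose that $E$ contains $\ell_s$, $1<s<\infty$, and has an equivalent norm satisfying (2.1). The unit vectors of $\ell_s$ are weakly null. So we can choose distinct indices inductively with $|e_{k_1}+\dots+e_{k_n}|^r\ge c'n$ for a fixed $c'>0$. This forces $r\ge s$. All three spaces contain $\ell_p$, and $L_p([-1,1])$ also contains $\ell_2$. Theorem 3.4 now gives the last column.

In particular, in the space $L_5([-1,1])$ used in [1], algorithm (3.3) attains the optimal exponent $5$.

## 5. Conclusion

In smooth $p$-uniformly convex spaces, the solvable problems considered in [1] admit a strongly convergent method with an explicit $p$-variation bound, and continuity can replace Lipschitz continuity. For deterministic methods in separable infinite-dimensional spaces, uniform convexity determines the infimum of the attainable exponents. When the solution is known to be unique, reflexivity and asymptotic uniform convexity determine exactly which exponents $r>1$ are attainable.

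Both algorithms store earlier half-spaces, and the test in (3.8) is a nonconvex problem for which we claim no efficient implementation. We do not know whether Theorem 3.3(ii) holds with $s=r$.
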